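# The $l_1$-Norm Wide Neighborhood beyond Radius One: Lower Bounds for Newton Methods in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_1$-norm wide neighborhood keeps the iterates positive because its radius $\beta$ is below one. With a larger radius, up to $\beta$ complementarity pairs may leave the orthant. We ask how many Newton systems this can save. Our lower bounds concern all deterministic methods that access the problem only through diagonally scaled Newton systems. For $\beta\le n/10$, halving the complementarity gap from a central feasible point takes $\Theta(\min\{\sqrt n,\,n/\beta\})$ systems in the worst case. Hence sacrificing $\sqrt n$ pairs saves at most a constant factor. If a fraction $\gamma\le 1/10$ of the pairs may be sacrificed and $n$ is large enough, accuracy $\varepsilon$ requires $\Omega(\gamma^{-1}\log\varepsilon^{-1})$ systems. This is optimal up to one factor $\log\varepsilon^{-1}$.

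**Mathematics Subject Classification:** 90C05, 90C51, 90C60

**Keywords:** Linear programming, $l_1$-norm neighborhood, Violated constraints, Oracle complexity

## 1 Introduction

Among the interior-point methods for linear programming (LP) that followed Karmarkar [1], the Mizuno-Todd-Ye (MTY) predictor-corrector method [2] attains $O(\sqrt n\log\varepsilon^{-1})$ iterations in a narrow neighborhood. Ai and Zhang [3] obtained the same bound in a wide one. Yang and Yin [4] built an infeasible MTY method on the condition
$$\|(\tau\mu e-xs)^+\|_1\le\beta\tau\mu,\qquad \beta\le\tfrac12 .$$

In the $l_1$-norm the radius is a count. A vanishing product contributes exactly $\tau\mu$, so radius $\beta$ pays for $\beta$ lost pairs. *What happens to the complexity when $\beta>1$?* An affine-scaling step $\alpha$ from the central path causes an $l_1$-error $O(\alpha^2n\mu)$. This suggests steps of length $\sqrt{\beta/n}$, and $O(\sqrt{n/\beta})$ iterations to halve the gap.

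We show that no deterministic Newton method achieves this rate, whatever scalings, right-hand sides and combinations of directions it uses. The correct order is $\min\{\sqrt n,n/\beta\}$ (Theorems 4.1 and 4.2). In high dimension, the factors $n/\beta$ and $\log\varepsilon^{-1}$ must also be multiplied (Theorem 4.3). The two lower bounds are our main results. They restrict only the output, and the lost pairs may take arbitrary values.

LP with few violated constraints has been studied in low dimension by Matoušek [5]. The closest lower bounds that we know are those of Todd and Ye [6], Deza, Nematollahi and Terlaky [7], and Allamigeon et al. [8]. They concern prescribed directions or trajectories near the central path, and allow no violated constraint. Diakonikolas and Kornowski [9] give oracle bounds for packing and covering problems, but count matrix-vector products. Randomized methods, such as that of Lee and Sidford [10], lie outside our model.

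We use a resisting oracle in the sense of Nemirovski and Yudin [11]. It attaches to each answer a graded family of constraints, so that a longer step violates more of them. This is in the spirit of the redundant constraints of [7]. The upper bound is the elementary half. It combines the error accounting of Monteiro, Adler and Resende [12] with Darvay's square-root direction [13].

We write $e$ for the all-ones vector, $e_i$ for unit vectors, $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. Products and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The vectors supported on $F$ form the subspace $\mathbb R^F$. Throughout, $0<\varepsilon\le\frac12$ and $L=\log\varepsilon^{-1}$.

## 2 Preliminary Discussions and Algorithm

### 2.1 Preliminary discussions

Consider
$$(P)\ \min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal A$ be the set of triples $(x,y,s)$ satisfying the two equations, regardless of sign. A point $(x^0,y^0,s^0)\in\mathcal A$ with $x^0,s^0>0$ is given, and $\mu_0=(x^0)^Ts^0/n$. With $\mu=(x^+)^Ts^+/n$, define
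$$\mathcal N_1(\tau,\beta)=\{(x,y,s)\in\mathcal A:\ \mu>0,\ \|(\tau\mu e-x^+s^+)^+\|_1\le\beta\tau\mu\}.$$
At most $\beta$ pairs of such a point have $\min\{x_i,s_i\}\le0$. For $\beta<1$ this is the neighborhood of [4].

A point of $\mathcal A$ is a **$(\beta,\varepsilon)$-solution** if, for some index set $J$ with $|J|\le\beta$,
$$x_i,s_i\ge0\quad(i\notin J),\qquad \sum_{i\notin J}x_is_i\le\varepsilon n\mu_0 .$$
Every point of $\mathcal N_1(\tau,\beta)$ with $\mu\le\varepsilon\mu_0$ is one.

A **Newton method** knows $m,n,x^0,s^0$ and learns about the problem only by queries. A query is a pair $d>0$, $r\in\mathbb R^n$. Its answer is the unique $(u,v)$ with
$$u\in\ker A,\qquad v\in(\ker A)^\perp,\qquad u+dv=r. \tag{1}$$
Other computation is unrestricted, and the output is a pair $(x,s)$. Infeasible Newton systems such as those of [4] are included. A step that removes a fraction $\eta$ of both residuals corresponds to $d=x/s$, $u=\Delta x-\eta(x^0-x)$ and $v=\Delta s-\eta(s^0-s)$.

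Let $T^*(n,\beta,\varepsilon)$ be the least number of queries with which a deterministic Newton method finds a $(\beta,\varepsilon)$-solution of every problem with
$$m=\lfloor n/2\rfloor,\qquad b=Ae,\qquad c=e,\qquad (x^0,y^0,s^0)=(e,0,e). \tag{2}$$

### 2.2 Search directions

Our algorithm keeps a target $z>0$, a set $J$ of released indices, and a scaling $\kappa>0$ with $\kappa_i=\sqrt{x_i/s_i}$ for $i\notin J$. Put $\lambda=(x/\kappa+\kappa s)/2$. A **step with right-hand side $p$** adds to the iterate the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \Delta x/\kappa+\kappa\Delta s=2p. \tag{3}$$
After the step, every $i\notin J$ with $x_is_i<z_i^2/4$ is **released**: it joins $J$ and keeps its old $\kappa_i$ forever. The entries of $\kappa$ outside $J$ are then recomputed.

### 2.3 Algorithmic framework

**Algorithm 1.** Let $0<\tau\le\frac14$, $0<\beta<n$ and $x^0s^0\ge4\tau\mu_0e$. Set $z=\sqrt{x^0s^0}$, $J=\emptyset$ and
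$$\alpha=\max\{\sqrt{2\tau/n},\ \tau\beta/(nL)\}.$$
Repeat the following $K=\lceil L/\alpha\rceil$ times.

- **Step 1 (Predictor).** Replace $z$ by $z/(1+\alpha)$. Take the step with $p=-\alpha\lambda/(1+\alpha)$.
- **Step 2 (Corrector).** Take the step with $p_i=z_i-\lambda_i$ for $i\notin J$ and $p_i=0$ for $i\in J$.

## 3 Analysis

### 3.1 Technical lemmas

The first lemma is Bang's [14]. The second is a diagonal form of the barrier argument of Batson, Spielman and Srivastava [15].

**Lemma 3.1.** *Let $\Pi$ be an orthogonal projection and $\pi\ge0$. The range of $\Pi$ contains a vector $\zeta$ with $\|\zeta\|\le\|\pi\|$ and $|\zeta_i|\ge\Pi_{ii}\pi_i$ for all $i$.*

*Proof.* Choose $\pi'_i=\pm\pi_i$ to maximize the norm of $\zeta=\Pi\pi'$. Flipping the $i$-th sign changes $\|\zeta\|^2$ by $4\pi_i^2\Pi_{ii}-4\pi_i'\zeta_i$, which is therefore nonpositive. ∎

**Lemma 3.2.** *In each of $T$ rounds, let a finitely supported random vector $Z\in\mathbb R^T_+$ with $\mathbb EZ\le e$ be offered. Its law may depend on earlier choices. One can choose an outcome in each round so that the chosen vectors sum to at most $4Te$.*

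*Proof.* After $t$ rounds, let $\delta$ be $(2T+2t)e$ minus the current sum. We maintain $\delta>0$ and $\sum1/\delta_j\le\frac12$. Put $\eta=\delta+2e$ and $\Gamma=\sum(1/\delta_j-1/\eta_j)\ge2\sum\eta_j^{-2}$. Taking expectations shows that some outcome satisfies
$$\sigma+\Gamma^{-1}\sum Z_j/\eta_j^2<1,\qquad\text{where }\sigma=\sum Z_j/\eta_j .$$
For this outcome $Z<\eta$, and
$$\sum\Big(\frac1{\eta_j-Z_j}-\frac1{\eta_j}\Big)\le\frac1{1-\sigma}\sum\frac{Z_j}{\eta_j^2}\le\Gamma .$$
So the new vector $\eta-Z$ satisfies the invariant. ∎

**Lemma 3.3.** *Take at most $n$ independent random pairs $(\ell_i,g_i)$, where $\ell_i$ is one of three labels and $g_i\in\mathbb R^T$. With probability at least $\frac34$, all counts $\#\{i:\ell_i=\ell,\ a^Tg_i\in I\}$, for labels $\ell$, vectors $a$ and intervals $I$, are within*
$$\Delta=8\sqrt{2n\log\big(6(n+1)^{2T+2}\big)}$$
*of their expectations.*

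*Proof.* This is the Vapnik-Chervonenkis argument; see [16]. Half-spaces cut out at most $(n+1)^{T+1}$ subsets of $n$ points. So our conditions cut out at most $M=3(n+1)^{2T+2}$ subsets. Symmetrization, which needs only independence, and the maximal inequality for $M$ Rademacher sums bound the expected largest deviation by $2\sqrt{2n\log 2M}$. Apply Markov's inequality. ∎

We need two symmetric distributions. The **flat law** is uniform on $[-\frac12,\frac12]$ and has variance $\frac1{12}$. The **heavy law** is supported on $[-T,T]$ and has $\Pr(|\xi|\ge t)=1/t$ for $1\le t\le T$. Its variance is $2T-1$. Define
$$\phi(X)=\int_0^{L/4}\mathbf 1\{|X|\le \exp(-t)\}\,dt=\min\{L/4,\ (\log(1/|X|))^+\}.$$

**Lemma 3.4.** *For real $X,Y$, let $X'=X+Y(1+\xi)$ and $\delta=\min\{1,|Y|/|X|\}$, with $\delta=0$ if $Y=0$.*

1. *Under the heavy law, $\Pr(X'<0)\ge(\delta-3/T)/6$.*
2. *Under the flat law, $\mathbb E\phi(X')\le\phi(X)+18\delta$.*

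*Proof.* (1) We may assume $3/\delta\le T$. Since $|X|+|Y|\le2|Y|/\delta$, we have $X'<0$ whenever $Y\xi<0$ and $|\xi|\ge3/\delta$. This event has probability $\delta/6$.

(2) We may assume $X\ne0$. Then $\phi(X')-\phi(X)\le(\log|X/X'|)^+$. If $\delta\le\frac13$, this is at most $-\log(1-3\delta/2)\le3\delta$. Otherwise $X'/X$ has density at most $3$. The expectation is then at most $3\int_{-1}^1\log(1/|t|)\,dt=6\le18\delta$. ∎

### 3.2 Predictor and corrector steps

**Lemma 3.5.** *After every step of Algorithm 1 and its releases, $0<\lambda\le z$ and $|J|\le2\beta/3$. For $i\notin J$ we have $x_i,s_i>0$ and $\lambda_i^2=x_is_i\ge z_i^2/4$.*

*Proof.* In (3) put $q=(\Delta x/\kappa-\kappa\Delta s)/2$. Since $\Delta x^T\Delta s=0$, we have $\|q\|=\|p\|$. With the old scaling, the step replaces $\lambda$ by $\lambda+p$, and $0<\lambda+p\le z$ by induction. For $i\notin J$ the new product is $(\lambda_i+p_i)^2-q_i^2$. An unreleased pair has positive product and positive weighted sum, so it is positive. Recomputing $\kappa_i$ lowers $\lambda_i$ to $\sqrt{x_is_i}$.

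To count releases, consider the normalized $l_1$-deficit
$$E=\|z\|^{-2}\sum_{i\notin J}(z_i^2-x_is_i)\ge0,$$
which is initially zero.

- A predictor raises $E$ by at most $\alpha^2$, since $\|q\|\le\alpha\|z\|$ for the new $z$.
- A corrector leaves at most $E/3$, since $(z_i-\lambda_i)^2\le(z_i^2-\lambda_i^2)/3$ when $z_i/2\le\lambda_i\le z_i$.
- A release lowers $E$ by more than $\frac34z_i^2/\|z\|^2\ge3\tau/n$.

Thus $E\le\frac32\alpha^2$ at all times. If $\alpha^2=2\tau/n$, no release occurs. Otherwise $\alpha=\tau\beta/(nL)\le L$, so $K\le2L/\alpha$ and $|J|\le K\alpha^2n/(3\tau)\le2\beta/3$. ∎

### 3.3 A resisting oracle

The oracle answers $T\le n/2$ queries before it chooses $A$. Let $U$ and $V$ be the spans of its primal and dual answers so far. It keeps $U\perp V$. It also keeps subspaces $\mathcal U\supseteq U$ and $\mathcal V\supseteq V$, and a set $F$ of **open** indices, such that
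$$e_i\in\mathcal U\ \text{ or }\ e_i\in\mathcal V\qquad\text{for every } i\notin F. \tag{4}$$
Initially all four subspaces are zero and all indices are open.

**Lemma 3.6.** *For every query $(d,r)$ and every vector $\theta>0$, there are $u,v\in\mathbb R^n$ and $f\in\mathbb R^F$ with*
$$u+dv=r,\quad u\perp V,\quad v\perp U,\quad u^Tv=\|f\|^2,\quad u-\theta^{1/2}f\in\mathcal U,\quad v-\theta^{-1/2}f\in\mathcal V .$$

*Proof.* In $\mathbb R^n\times\mathbb R^F$ define
$$W=\{(u+q,\,q_F):u\in U,\ q\perp\mathcal V\},\qquad W'=\{(v+p,\,-p_F):v\in V,\ p\perp\mathcal U\}.$$
By (4), $p_iq_i=0$ outside $F$, so $W\perp W'$. Solve the analogue of (1) for the subspace $W$, with scaling $(d,\theta_F)$ and right-hand side $(r,0)$. Its solution has the form
$$(u,\theta^{1/2}f)\in W,\qquad (v,-\theta^{-1/2}f)\in W^\perp .$$
These two vectors are orthogonal, so $u^Tv=\|f\|^2$. The first is orthogonal to $W'$ and the second to $W$. This gives the remaining four claims. ∎

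Call $\omega\in\mathbb R^F$ **admissible** if $d^{1/2}\omega\perp V+\mathbb Rv$ and $d^{-1/2}\omega\perp U+\mathbb Ru$. These are at most $2T$ homogeneous linear equations.

In round $t$ the oracle chooses $\theta$, applies Lemma 3.6, and chooses an admissible $\omega$ with $\|\omega\|=\|f\|$. It answers
$$(u+d^{1/2}\omega,\ \ v-d^{-1/2}\omega).$$
This pair satisfies the query equation and has inner product $\|f\|^2-\|\omega\|^2=0$. So $U\perp V$ is preserved. Put
$$g_t=\theta^{1/2}f+d^{1/2}\omega,\qquad h_t=\theta^{-1/2}f-d^{-1/2}\omega. \tag{5}$$
The oracle then **closes** two disjoint sets $P_t,Q_t\subseteq F$, leaving the open set $F_t$. It adds $g_t$ and $\mathbb R^{Q_t}$ to $\mathcal U$, and adds $h_t$ and $\mathbb R^{P_t}$ to $\mathcal V$. All invariants are restored.

The vectors $g_t,h_t$ vanish on indices closed in earlier rounds. Hence, after $T$ rounds, every $x\in e+U$ has coefficients $a_1,\dots,a_T$ such that, with $x^{(t)}=e+\sum_{j\le t}a_jg_j$,
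$$x_i=x_i^{(t)}\quad(i\in P_t),\qquad x_i=x_i^{(T)}\quad(i\in F_T). \tag{6}$$
The same holds for $s\in e+V$, with $h_j$ and $Q_t$. In words, a sign violation in a closed set is never repaired by the later terms.

**Lemma 3.7.** *Suppose that, against any $T$ queries, the oracle can ensure that $(e+U)\times(e+V)$ contains no $(\beta,\varepsilon)$-solution. Then $T^*(n,\beta,\varepsilon)\ge T$.*

*Proof.* Suppose a method outputs $(x,s)$ after $T-1$ queries. Append the query $d=e$, $r=x+s-2e$. Since $T\le m$, we can choose $A$ of rank $m$ with $U\subseteq\ker A\subseteq V^\perp$. All answers are correct for the resulting problem (2). If the output satisfies its equations, uniqueness in (1) shows that the last answer is $(x-e,s-e)$. So the output lies in $(e+U)\times(e+V)$, and the method fails. ∎

## 4 Complexity Bounds

### 4.1 The upper bound

**Theorem 4.1.** *Under the assumptions of Algorithm 1, all its iterates lie in $\mathcal N_1(\tau,\beta)$. It reaches $\mu\le\varepsilon\mu_0$ after*
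$$2\left\lceil\min\left\{L\sqrt{\frac n{2\tau}},\ \frac{nL^2}{\tau\beta}\right\}\right\rceil$$
*Newton systems.*

*Proof.* By Lemma 3.5 and the arithmetic-geometric mean inequality, $x^+s^+\le\lambda^2\le z^2$. As $|J|<n$, we get $0<\mu\le\|z\|^2/n$. For $i\notin J$ it follows that $x_is_i\ge z_i^2/4\ge\tau\|z\|^2/n\ge\tau\mu$. Each $i\in J$ contributes at most $\tau\mu$ to the proximity measure. This proves membership. At the end, $\|z\|^2/n=(1+\alpha)^{-2K}\mu_0\le\varepsilon\mu_0$, because $(1+\alpha)^2\ge\exp(\alpha)$ on $[0,1]$. ∎

The final $x$ is feasible and $n\mu$-optimal for the problem with cost $c-s^-$ and lower bounds $x^-$. Since $\lambda>0$, this problem differs from $(P)$ in at most $\beta$ data entries.

### 4.2 The sharp bound at fixed accuracy

**Theorem 4.2.** *There is an absolute constant $c_1>0$ such that, for all $n\ge2$ and $0<\beta<n$,*
$$T^*(n,\beta,\tfrac12)\ge\big\lfloor c_1\min\{\sqrt n,\ n/\beta\}\big\rfloor .$$

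*Proof.* Put $k=\lceil\max\{\beta,\sqrt n\}\rceil$, $c_0=10^{-7}$ and $T=\lfloor c_0n/k\rfloor$. We prove $T^*\ge T$, which gives $c_1=c_0/2$. We may assume $T\ge1$. Then $T\le c_0k$ and $k\le c_0n$.

Let $w=\lceil k/T\rceil$, so that $k\le Tw\le2k$. Define
$$N_l=2^lw,\qquad \rho_l=\frac{2^{-3l/4}}{4\sqrt w}\qquad(0\le l\le l^*),$$
where $l^*$ is the first index with $N_{l^*}\ge2k$. Then $N_{l^*}\le4k$. Each round will close at most $24k$ indices, so at least $(1-24c_0)n$ indices stay open.

*Choice of $\theta$.* In round $t$, let all entries of $\theta$ equal a median of the $d_i$, $i\in F$. Split $F$ into two nearly equal halves, with $d_i\ge\theta_i$ on the first and $d_i\le\theta_i$ on the second. Apply Lemma 3.6. Put $\hat f_t=f/\|f\|$, or $\hat f_t=0$ if $f=0$. We construct $P_t$ in the first half. The set $Q_t$ is constructed identically in the second.

*Choice of $P_t$.* Form at least $n/7$ disjoint couples $\sigma=\{i,i'\}$ in the first half. For $j\le t$ let $\chi_{\sigma j}=(\hat f_{j,i}^2+\hat f_{j,i'}^2)^{1/2}$, so that $\sum_\sigma\chi_{\sigma j}^2\le1$. The polytope
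$$\Big\{\nu:\ 0\le\nu\le e,\ \ \sum_\sigma\nu_\sigma=6k,\ \ \sum_\sigma\nu_\sigma\chi_{\sigma j}^2\le42k/n\ \ (j\le t)\Big\}$$
contains a constant vector. A vertex has at most $T+1$ fractional entries. The couples with value $1$ at a chosen vertex form a family $\mathcal B$ with $6k-T-1\le|\mathcal B|\le6k$. Let $P_t$ be their union.

Consider vectors supported on $P_t$ that take opposite values $\pm\zeta_\sigma$ on each couple. Let $\Pi$ project onto the space of those $\zeta$ that give admissible vectors. Since $\sum_\sigma(1-\Pi_{\sigma\sigma})\le2T$, at most $4T$ couples have $\Pi_{\sigma\sigma}<\frac12$. Select $4k$ of the others. Over these, the mean of $\chi_{\sigma j}^2$ is at most $S=11/n$ for each $j\le t$.

*Ordering the couples.* Order the selected couples at random. Let $Y_{lj}$ be the sum of $\chi_{\sigma j}$ over the first $N_l$ of them. Its mean is at most $N_l\sqrt S$, and its variance is at most $N_lS$. Thus
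$$Z_{tj}=\sum_l2^{-l/2}\,\frac{(Y_{lj}-\mathbb EY_{lj})^2}{4SN_l}$$
has mean at most $1$. Put $Z_{tj}=0$ for $j>t$. By Lemma 3.2, the orders can be fixed round by round so that $\sum_tZ_{tj}\le4T$ for every $j$. Since $2\sqrt{N_lZ_{tj}}\le N_l+Z_{tj}$, we have
$$Y_{lj}\le2^{l/4}\sqrt S\,(2N_l+Z_{tj}). \tag{7}$$

*Choice of $\omega$.* Set $\pi_\sigma=\rho_l$ if the rank of $\sigma$ lies in $(N_{l-1},N_l]$, where $N_{-1}=0$. Set $\pi_\sigma=0$ on the rest of $\mathcal B$. Then $\|\pi\|^2\le\frac1{16}\sum_l2^{-l/2}\le\frac14$. Lemma 3.1 gives a nonzero admissible vector on $P_t$ of squared norm at most $\frac12$.

Add the corresponding vector on $Q_t$, and scale the sum up to a unit vector $\hat\omega_t$. On each of the first $N_l$ couples, its entries have opposite signs and modulus at least $\rho_l/2$. Take $\omega=\|f\|\hat\omega_t$.

*Consequences.* Let $(x,s)\in(e+U)\times(e+V)$ be nonnegative outside a set $J$ with $|J|\le k$. Absorb the scalar $\theta_i^{1/2}\|f\|$ into the coefficient $a_t$. Then (5) and (6) give
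$$x_i=1+\sum_{j\le t}a_j\hat f_{j,i}+a_t\sqrt{d_i/\theta_i}\;\hat\omega_{t,i}\qquad(i\in P_t),$$
where $d,\theta$ belong to round $t$ and $d_i/\theta_i\ge1$.

Let $k_t=|J\cap P_t|$, and let $l=l(t)$ be the first index with $N_l\ge2k_t$. Then $N_l\le w+4k_t$. At least half of the first $N_l$ couples avoid $J$. Both entries of $x$ on such a couple are nonnegative, which forces
$$|a_t|\rho_l/2\le1+\sum_{j\le t}|a_j|\chi_{\sigma j}.$$
Averaging over these couples gives $|a_t|\rho_l/2\le1+(2/N_l)\sum_j|a_j|Y_{lj}$. By (7) and the identity $2/\rho_l=8\cdot2^{-l/4}N_l/\sqrt w$,
$$|a_t|\le\frac8{\sqrt w}\Big(N_l+2\sqrt S\sum_{j\le t}|a_j|(2N_l+Z_{tj})\Big).$$

Now sum over $t$. We have $\sum_tN_{l(t)}\le6k$, $\sum_tZ_{tj}\le4k$ and $k/\sqrt w\le\sqrt{kT}\le\sqrt{c_0n}$. Hence
$$\|a\|_1\le48\sqrt{c_0n}+256\sqrt{11c_0}\,\|a\|_1 .$$
The last coefficient is below $\frac12$, so $\|a\|_1\le\sqrt n/30$.

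On $F_T$ we have $x=e+\sum_ja_j\hat f_j$, so $\sum_{i\in F_T}(x_i-1)^2\le n/900$. Thus $x_i<\frac45$ for at most $n/36$ open indices. The same argument applies to $s$, because $\theta_i/d_i\ge1$ on $Q_t$. At least
$$n-24c_0n-k-n/18\ge0.9n$$
indices outside $J$ therefore have $x_is_i\ge0.64$. These products sum to more than $n/2$, and Lemma 3.7 completes the proof. ∎

For $\beta\le n/10$ at least one query is necessary, since only $(e,e)$ satisfies the equations for every $A$. Together with Theorem 4.1 for $\tau=\frac14$, this gives
$$T^*(n,\beta,\tfrac12)=\Theta\big(\min\{\sqrt n,\ n/\beta\}\big)\qquad(0<\beta\le n/10).$$

### 4.3 Dependence on the accuracy

The previous oracle closes more than $\beta$ indices per round, so it cannot last beyond $n/\beta$ rounds. The next one closes fewer. It also perturbs the open indices, so that a method must pay in lost pairs for each further digit.

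**Theorem 4.3.** *There is an absolute constant $c_2>0$ such that, for $0<\gamma\le\frac1{10}$ and $n\ge(L/\gamma)^6$,*
$$T^*(n,\gamma n,\varepsilon)\ge\lfloor c_2L/\gamma\rfloor .$$

*Proof.* Since $\sqrt n\ge1/\gamma$, Theorem 4.2 covers all $L$ below any absolute constant. So assume that $L$, and hence $n$, is large. Put $T=\lfloor10^{-6}L/\gamma\rfloor$. Both $T$ and $1/\gamma$ are at most $n^{1/6}$. With $\Delta$ from Lemma 3.3, $T\Delta=O(n^{3/4}\sqrt{\log n})$. We may therefore assume
$$T\Delta\le\gamma n/10,\qquad 7T^3\le n/100. \tag{8}$$

*Reserved indices.* In round $t$ take $\theta=d$. Write admissibility as $\sum_{i\in F}\omega_i\psi_i=0$, with $\psi_i\in\mathbb R^{2T}$. Reserve a set $R'\subseteq F$ of $2T+1$ indices. It supports a nonzero admissible vector.

Next remove from $F\setminus R'$, $2T$ times in succession, a basis of maximum volume for the span of the remaining $\psi_i$. The removed indices form a set $R$ with $|R|\le4T^2$. Put $G_t=F\setminus(R\cup R')$.

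By Cramer's rule, each $\psi_i$ with $i\in G_t$ is a combination of each removed basis, with coefficients in $[-1,1]$. Average these $2T$ representations. This gives $\nu_i\in\mathbb R^R$ such that $\|\nu_i\|\le1$ and $e_i-\nu_i$ is admissible.

*Choice of $\omega$.* Independently for each $i\in G_t$, draw a label. It is "primal" or "dual" with probability $1/(100T)$ each, and "open" otherwise. Draw $\xi_i$ from the flat law if the label is open, and from the heavy law if it is not. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le\frac1{12}+\frac1{25}<\frac18$. The admissible vector
$$\omega'=\sum_{i\in G_t}f_i\xi_i(e_i-\nu_i)$$
satisfies $\mathbb E\|\omega'\|^2\le\|f\|^2/4$. So $\|\omega'\|\le\|f\|$ with probability at least $\frac34$. In that case, add an admissible vector supported on $R'$ to obtain $\omega$ with $\|\omega\|=\|f\|$. By (5),
$$g_{t,i}=d_i^{1/2}f_i(1+\xi_i),\qquad h_{t,i}=d_i^{-1/2}f_i(1-\xi_i)\qquad(i\in G_t).$$

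The earlier rounds are fixed, so Lemma 3.3 applies to the labelled rows $(g_{1,i},\dots,g_{t,i})$, $i\in G_t$. It also applies to the rows of $h$. The three possible failures have total probability at most $\frac34$. Fix an outcome in which none occurs.

Let $P_t$ consist of the primal indices together with $R\cup R'$, and let $Q_t$ consist of the dual indices. Each round closes at most $n/(50T)+2\Delta+7T^2$ indices. By (8), at least $0.9n$ indices stay open throughout.

*Consequences.* Let $(x,s)\in(e+U)\times(e+V)$ be nonnegative outside $J$, where $|J|\le\gamma n$. Take $a$ and $x^{(t)}$ from (6). The deviation bounds hold for all coefficient vectors, and hence for this one. For $i\in G_t$, let $\delta_{ti}$ be the number $\delta$ of Lemma 3.4 for $X=x_i^{(t-1)}$ and $Y=a_td_i^{1/2}f_i$. Put $\Sigma=\sum_t\sum_{i\in G_t}\delta_{ti}$.

By (6) and Lemmas 3.3 and 3.4(1), the number of negative entries of $x$ in $P_t$ is at least
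$$\frac1{600T}\Big(\sum_{i\in G_t}\delta_{ti}-\frac{3n}T\Big)-\Delta .$$
These numbers sum to at most $\gamma n$. With (8), this yields
$$\Sigma\le3n+660\,T\gamma n. \tag{9}$$

Now let $\Phi_t=\sum_{i\in F_t}\phi(x_i^{(t)})$, so that $\Phi_0=0$. Apply Lemma 3.3 under the integral that defines $\phi$, and then Lemma 3.4(2). This gives
$$\Phi_t\le\Phi_{t-1}+18\sum_{i\in G_t}\delta_{ti}+L\Delta/4 .$$
By (8) and (9), for large $L$,
$$\Phi_T\le54n+0.012Ln+0.0025Ln\le Ln/40 .$$
An open index with $|x_i|\le\varepsilon^{1/4}$ contributes $L/4$ to $\Phi_T$. So there are at most $n/10$ such indices. Both laws are symmetric, so the same holds for $s$.

At least $0.9n-0.2n-\gamma n\ge0.6n$ indices outside $J$ therefore have $x_is_i\ge\sqrt\varepsilon$. For large $L$ these products sum to more than $\varepsilon n$. Lemma 3.7 completes the proof. ∎

## 5 Conclusion

For deterministic Newton methods at fixed accuracy, the radius of the $l_1$-norm wide neighborhood has a threshold at $\sqrt n$. Below it, losing pairs saves only a constant factor. Above it, and up to $n/10$, the number of systems is of order $n/\beta$.

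For $\beta=\gamma n$ with $\gamma\le1/10$ and $n$ large, the complexity lies between $\Omega(L/\gamma)$ and $O(L^2/\gamma)$. We have not determined the exact power of $L$. The upper bound needs a strictly feasible start, and the lower bounds do not cover methods that randomize or read $A$ directly.
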